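# LATENCY IS SPACE: THE EXPRESSIVE POWER OF RECURRENT SPIKING NEURAL NETWORKS ON UNBOUNDED SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what finite recurrent networks of leaky integrate-and-fire neurons can represent on event streams of unbounded length. For every leak in $(0,1)$, one network with fixed weights and reset by subtraction represents every causal map between binary sequences, provided that the events are far enough apart. The map is selected by the initial potential of a single neuron. The time needed per event is governed by the space complexity of the map. Space $S$ suffices for latency $2^{O(S)}$. Conversely, a map that any network with real parameters represents with latency $\Delta$ can be computed on $n$ events with space and advice polynomial in $n+\log\Delta$. In particular, the maps representable with latency $2^{\mathrm{poly}(n)}$ are exactly those in PSPACE/poly.

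## 1 INTRODUCTION

Spiking neural networks (SNNs) are intended to process sparse streams of events, which have no prescribed length and may pause for arbitrarily long. Nguyen et al. (2026) pose the problem of characterizing the temporal input–output relations that such networks can represent. They prove that recurrent SNNs of leaky integrate-and-fire (LIF) neurons are universal on sequences of a fixed length $T$. Their networks have more than $T$ layers, so the result does not describe what one network can do on an unending stream.

There are obstacles to both a positive and a negative answer. A leaky potential forgets at an exponential rate, and other neurons observe it only through one bit per step. This suggests that a finite network is little more than a finite automaton. On the other hand, a spike at time $T$ can depend on a number of digits of the real parameters that is linear in $T$. In conventional recurrent networks, such digits suffice to recognize every language in exponential time (Siegelmann & Sontag, 1994).

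We show that the right measure is space complexity. Our contributions are as follows.

- We construct one leaky network that represents every causal binary map. Its size is independent of the map, the sequence length and the leak. A map computable in space $S(n)$ is represented with latency $2^{O(S(n))}$.
- We prove a converse for all depths, leaks and real parameters, and for both reset rules. Together, the two results characterize the representable maps at every latency scale from $2^{\mathrm{poly}(n)}$ upwards.
- We show that at every latency $\Delta$, including small ones, a represented map can depend on only $O(\log^3(n\Delta))$ bits of its past.

Earlier work, and the ideas we take from it, are discussed in Appendix C.

## 2 PROBLEM SETUP

### 2.1 SPIKING NEURAL NETWORKS IN DISCRETE TIME AS HYPOTHESIS SET

We use the model of Nguyen et al. (2025; 2026). Let $H$ be the Heaviside function, with $H(0)=1$.

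**Definition 2.1 (RSNN).** A *recurrent SNN* with $L$ hidden layers evolves for $t\ge1$ and $\ell\in[L]$ by
$$
\begin{aligned}
\boldsymbol p^\ell(t)&=\beta^\ell\boldsymbol u^\ell(t-1)+\boldsymbol W^\ell\boldsymbol s^{\ell-1}(t)+\boldsymbol R^\ell\boldsymbol s^\ell(t-1)+\boldsymbol b^\ell,\\
\boldsymbol s^\ell(t)&=H\big(\boldsymbol p^\ell(t)-\vartheta^\ell\mathbf 1\big),\\
\boldsymbol u^\ell(t)&=\begin{cases}\boldsymbol p^\ell(t)-\vartheta^\ell\boldsymbol s^\ell(t)&\text{(reset by subtraction)},\\ \boldsymbol p^\ell(t)\odot(\mathbf 1-\boldsymbol s^\ell(t))&\text{(reset to zero)}.\end{cases}
\end{aligned}\tag{1}
$$
Here $\boldsymbol s^0(t)=\boldsymbol x(t)$ is the input and $\boldsymbol s^\ell(0)=\mathbf 0$. The scalar output is
$$y(t)=\beta^{L+1}y(t-1)+\boldsymbol W^{L+1}\boldsymbol s^L(t)+b^{L+1}.$$
The weights, biases and initial potentials are real, the leaks $\beta^\ell$ lie in $[0,1]$, and the thresholds $\vartheta^\ell$ are positive.

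Nguyen et al. (2026) write reset to zero with $\boldsymbol p^\ell-\vartheta^\ell\mathbf 1$ in place of $\boldsymbol p^\ell$. The results of Section 4 also cover that variant.

### 2.2 CAUSAL MAPS ON EVENT STREAMS AS TARGET FUNCTIONS

A *causal map* sends a binary sequence $a_1a_2\cdots$ to the sequence $F(a_1),F(a_1a_2),\dots$, where $F$ is an arbitrary function from nonempty binary words to $\{0,1\}$. We identify the map with $F$.

The network has two input channels, labelled $0$ and $1$. The symbol $a_i$ is presented as an *event*, namely one spike in channel $a_i$ at a time $t_i\ge1$. At all other times the input is zero.

**Definition 2.2 (Latency).** Let $\Delta:\mathbb N\to\mathbb N$ be nondecreasing. An RSNN *represents $F$ with latency $\Delta$* if, for every word $a_1\cdots a_n$ and all event times with $t_{i+1}>t_i+\Delta(i)$ for $i<n$,
$$|y(t)-F(a_1\cdots a_n)|<\tfrac12\qquad\text{for all }t\ge t_n+\Delta(n).$$

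Pauses have no upper bound, so the network must retain its memory indefinitely.

**Definition 2.3 (Space).** Let $S$ be nondecreasing, with $S(n)\ge\log(n+1)$. Consider a deterministic Turing machine with a one-way input and a read-only *advice tape*, which holds one fixed infinite binary sequence. We say that $F$ *has space $S$* if some such machine writes $F(a_1\cdots a_n)$ between reading $a_n$ and reading $a_{n+1}$, having by then visited $O(S(n))$ cells of its work and advice tapes.

The advice is the discrete counterpart of real parameters. A map has polynomial space exactly when the language $\{w:F(w)=1\}$ lies in PSPACE/poly. Indeed, the machine can store its input, and the advice strings for all lengths can be concatenated.

## 3 RSNN SEQUENCE REPRESENTATION

Our first result removes the dependence of the network on the target and on the sequence length.

**Theorem 3.1 (One network for all causal maps).** *There is an absolute constant $N$ with the following property. For every $\beta\in(0,1)$ there is an RSNN $\Phi_\beta(\zeta)$ with one hidden layer of $N$ neurons, leak $\beta$ and reset by subtraction, whose parameters are all fixed except for the initial potential $\zeta$ of one neuron, such that:*

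1. *If $F$ has space $S$, then for some $\zeta$ the network $\Phi_\beta(\zeta)$ represents $F$ with latency $2^{O(S(n))}$.*
2. *For every causal map $F$, some $\Phi_\beta(\zeta)$ represents $F$ with latency $2^{O(2^n)}$.*

*The output takes only the values $0$ and $1$.*

For example, every streaming algorithm with logarithmic memory runs on $\Phi_\beta$ with polynomial latency.

The proof, given in Appendix D, stores information in the relative phases of neurons that fire at an irrational rate. The leak does not change these phases. Writing a phase introduces an error, so the network periodically builds slower timers and rewrites its memory at a higher precision.

## 4 THE LIMITS OF RECURRENT SNNS

The next result shows that no other architecture or choice of parameters does much better.

**Theorem 4.1 (From latency to space).** *Suppose that an RSNN, with any depth, any leaks in $[0,1]$, any real parameters and either reset rule, represents $F$ with latency $\Delta$. Then $F$ has space $(n+\log\Delta(n))^C$ for some constant $C$.*

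The simulation behind this theorem reproduces every spike exactly. It needs no margin between potentials and thresholds. Combining it with Theorem 3.1 gives our main result.

**Theorem 4.2 (Characterization).** *Let $\beta\in(0,1)$, and let $S(n)\ge n$ be nondecreasing. For a causal map $F$, the following are equivalent:*

1. *Some RSNN represents $F$ with latency $2^{\mathrm{poly}(S(n))}$.*
2. *Some $\Phi_\beta(\zeta)$ represents $F$ with latency $2^{\mathrm{poly}(S(n))}$.*
3. *$F$ has space $\mathrm{poly}(S(n))$.*

*In particular, RSNNs with latency $2^{\mathrm{poly}(n)}$ represent exactly PSPACE/poly. Moreover, if the values of $F$ are independent fair bits, then almost surely every RSNN representing $F$ has latency $2^{2^{\Omega(n)}}$.*

For smaller latencies we bound the memory of the target directly. The *residual* of $w\in\{0,1\}^n$ is the function $v\mapsto F(wv)$ on words of length $1,\dots,n$. Let $\mu_F(n)$ be the logarithm of the number of distinct residuals. It measures how many bits about the first $n$ symbols are needed to process the next $n$.

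**Theorem 4.3 (Memory bound).** *Under the assumptions of Theorem 4.1,*
$$\mu_F(n)=O\big(\log^3(2n\Delta(2n))\big).$$

Thus polynomial latency provides $\log n$ bits of working memory, by Theorem 3.1, and never more than $O(\log^3n)$ bits. Deciding whether the two halves of the input are equal has $\mu_F(n)=n$. It therefore needs latency $2^{\Omega(n^{1/3})}$, while $2^{O(n)}$ suffices. The proofs for this section are in Appendix E.

## 5 CONCLUSION

A finite leaky RSNN can represent every causal binary map on sparse event streams. From linear space upwards, the logarithm of the required latency and the space complexity of the map determine the same classes, up to polynomials. On this scale, additional neurons, additional layers and the removal of the leak add no expressive power.

The results have three limitations. They concern exact arithmetic, and the construction uses a finely tuned bias and a large, unoptimized constant $N$. The construction requires reset by subtraction, although the upper bounds hold for both rules. Finally, below linear space we prove a memory bound but not a full converse.

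## A ROADMAP TO THE APPENDIX

- Section B fixes notation, and Section C reviews related work.
- Section D proves Theorem 3.1. It develops registers that store a phase (D.1), builds counters from them (D.2), implements them by LIF neurons (D.3), and assembles the network (D.4).
- Section E proves the results of Section 4. It counts spike patterns (E.1), simulates networks in small space (E.2), and bounds their memory (E.3).

## B NOTATIONS

We write $[n]=\{1,\dots,n\}$, $\{x\}$ for the fractional part of $x$, and $\|x\|$ for the distance from $x$ to the nearest integer. Logarithms have base $2$, and arcs are subsets of $\mathbb R/\mathbb Z$.

Throughout, $\alpha=(\sqrt5-1)/2$, so that $\alpha^2=1-\alpha$. The Fibonacci numbers $f_1=f_2=1,\ f_3=2,\dots$ satisfy $|f_k\alpha-f_{k-1}|=\|f_k\alpha\|=\alpha^k<1/f_k$ for $k\ge2$.

Implied constants may depend on the network or machine under consideration, but never on the input.

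## C RELATED WORKS

**Computational power of recurrent networks.** Siegelmann & Sontag (1994) show that saturated-linear networks with real weights recognize exactly P/poly in polynomial time, and all languages in exponential time. Theorem 4.2 is the counterpart for discrete-time LIF networks, and we follow them in storing advice in a real parameter. Their construction extracts digits by expanding an analog state. This is unavailable in (1), where no potential is ever multiplied by a factor above one.

**Expressivity of SNNs.** Nguyen et al. (2026) prove universality for fixed sequence length, and Hundrieser et al. (2025) for spike-train maps with finite memory. Senge (2026) records a construction of finite automata from LIF neurons at every leak. Maass (1996) simulates Turing machines by continuous-time spiking networks, storing numbers as phase differences between oscillators. We borrow that idea. In his model, a single spike time transmits a real number exactly. In discrete time, a phase can only be transmitted slowly and approximately, which is the difficulty addressed in Section D.2.

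**Dynamics of leaky networks.** Cessac (2008) shows that autonomous leaky networks with reset to zero are generically periodic in the long run. A single neuron with subtractive reset is the contracted rotation studied since Nagumo & Sato (1972). Up to a constant, our function $U$ is its classical conjugacy to a rotation; see Laurent & Nogueira (2018) and the references there. Lima & Ugalde (2006) bound the number of itineraries of closely related regulatory networks by a polynomial when the contraction is strong. Lemma E.2 gives a weaker bound that holds for every leak.

**Tools.** Lemma D.1 is classical (see Slater, 1967), and Lemma E.1(a) is a form of a lemma of Goemans reported by Radzik (1998). The recursion in Section E.2 is in the style of Savitch (1970). The description of a real point by the index of its sign vector appears in Koiran & Perifel (2009).

## D PROOF OF RESULTS FROM SECTION 3

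### D.1 AUXILIARY RESULTS

#### D.1.1 The golden rotation

**Lemma D.1.**

(a) *$\|m\alpha\|\ge1/(3m)$ for all $m\in\mathbb N$.*

(b) *For $x\in\mathbb R$ and $K\in\mathbb N$, every open arc of length at least $6/K$ contains one of $x+\alpha,\dots,x+K\alpha$.*

(c) *Let $k\ge1$. If two consecutive visits of an orbit of the rotation by $\alpha$ to an arc $[c,c+\alpha^k)$ are $m$ steps apart, then $\|m\alpha\|\in\{\alpha^{k+1},\alpha^{k+2}\}$.*

*Proof.* (a) Let $p$ be the integer nearest to $m\alpha$. The product $(p-m\alpha)(p+m/\alpha)=p^2+pm-m^2$ is a nonzero integer, and $|p+m/\alpha|\le\sqrt5m+\frac12\le3m$.

(b) Choose $k\ge2$ with $K/2<f_k\le K$. For $i\in[f_k]$, the point $i\alpha$ is at distance less than $1/f_k$ from $if_{k-1}/f_k$. The latter points run through all multiples of $1/f_k$ modulo $1$. Hence length $3/f_k<6/K$ suffices.

(c) We may take $c=0$. We show by induction that the first-return map to $[0,\alpha^k)$ is $x\mapsto x+(-1)^k\alpha^{k+1}$ modulo $\alpha^k$. This is clear for $k=0$. Assume it for $k$, and consider returns to $[0,\alpha^{k+1})$.

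For even $k$, points of $[\alpha^{k+2},\alpha^{k+1})$ return after one application, with displacement $-\alpha^{k+2}$. The others return after two, with displacement $\alpha^{k+1}-\alpha^{k+2}$. For odd $k$, points of $[0,\alpha^{k+3})$ return after one application, with displacement $\alpha^{k+2}$. The others return after two, with displacement $\alpha^{k+2}-\alpha^{k+1}$. This completes the induction. The displacements at level $k$ have absolute value $\alpha^{k+1}$ or $\alpha^{k+2}$, and both are below $1/2$ when $k\ge1$. □

#### D.1.2 Registers and phases

Fix $\lambda\in(0,\frac12]$ and define
$$U(x)=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\lfloor x-k\alpha\rfloor,\qquad\gamma=U(1-\alpha).$$
The function $U$ is strictly increasing and right-continuous. It jumps by $(1-\lambda)\lambda^{k-1}$ at the points of $k\alpha+\mathbb Z$ for $k\ge1$. It is continuous elsewhere, in particular at $0$, $1-\alpha$ and $1$. From the definition,
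$$U(x+1)=U(x)+1,\qquad U(x+\alpha)=\lambda U(x)+(1-\lambda)\lfloor x\rfloor.\tag{2}$$
Since $\lceil\alpha\rceil=1$ and $2\le\lceil k\alpha\rceil\le k$ for $k\ge2$, we have $-2\le U(0)\le-1-\lambda$. Therefore the intervals
$$I_0=[-2,U(0)],\qquad I_x=[U(x-),U(x)]\quad(0<x<1),\qquad I_1=[U(1),0]$$
partition $[-2,0]$ in increasing order.

A *register* holds a number $z\in[-2,0]$ and *shows* the bit $H(z-\gamma)$. A step with *drive* $\nu\in\{0,1\}$ replaces $z$ by $\lambda z-\nu$, which again lies in $[-2,0]$. The step is *free* if $\nu$ is the bit shown. The *phase* of the register is the $x\in[0,1]$ with $z\in I_x$.

**Lemma D.2 (Phases).**

(a) *A register of phase $x$ shows $1$ if and only if $x\ge1-\alpha$. A free step changes its phase to $\{x+\alpha\}$.*

(b) *After two steps with drive $0$, the phase is $1$.*

(c) *If $|z-z'|\le2\lambda^\tau$ for an integer $\tau\ge4$, then the phases of $z$ and $z'$ differ by at most $12/\tau$.*

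*Proof.* (a) The first claim holds because $I_{1-\alpha}=\{\gamma\}$. For $0<x<1$ the bit shown is $\lfloor x+\alpha\rfloor$, and (2) gives $\lambda I_x-\lfloor x+\alpha\rfloor\subseteq I_{\{x+\alpha\}}$. For the endpoints, note that $I_\alpha=[\lambda U(0)+\lambda-1,\lambda U(0)]$ and
$$\lambda U(0)+\lambda-1\le-1\le-2\lambda\le\lambda U(0).$$
Hence $I_\alpha$ contains both $\lambda I_0$ and $\lambda I_1-1$.

(b) The new value is at least $-2\lambda^2\ge-\lambda\ge U(1)$.

(c) Otherwise the phases differ by more than $6/(\tau-2)$. By Lemma D.1(b), some $\{k\alpha\}$ with $1\le k\le\tau-2$ lies strictly between them. The jump of $U$ there gives $|z-z'|\ge(1-\lambda)\lambda^{\tau-3}\ge\lambda^{\tau-2}>2\lambda^\tau$, a contradiction. □

#### D.1.3 Basic operations

A *phase machine* consists of finitely many registers and a finite controller with a one-symbol input buffer and an output bit. In round $r=1,2,\dots$, the controller reads the bits shown, updates its state, and chooses a drive for each register.

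The *offset* of a register $X$ is $\theta_X=(\text{phase})-r\alpha\pmod1$. Free steps preserve it. The *distance* of a pair $(X,Y)$ is $\|\theta_X-\theta_Y\|$.

Registers run freely unless they are being written, and every write is followed by a free round. Thus every register that is read has its phase in $[0,1)$. To *stamp* a register means to drive it with $0$ twice. By Lemma D.2(b), two registers stamped $m$ rounds apart have distance exactly $\|m\alpha\|$.

**Lemma D.3 (Operations).** *A finite controller that does not depend on $\lambda$ can perform the following operations, changing only the offsets of the registers written.*

(a) *(Compare.) Given pairs of distances $d_1$ and $d_2>0$, return an answer in $O(1/d_2)$ rounds. The answer is "small" if $d_1\le d_2/100$ and "large" if $d_1\ge100d_2$.*

(b) *(Copy.) Given a pair of distance $\delta\in(0,\frac1{12}]$ and two further registers $X,Y$, set $\theta_X$ to $\theta_Y$, or to $\theta_Y-\alpha$, with error at most $36\delta$, in $O(1/\delta)$ rounds.*

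(c) *(Refine.) Given a pair of distance $\alpha^k$ with $k\ge2$, give another pair a distance of exactly $\alpha^{k+1}$ or $\alpha^{k+2}$, in $O(\alpha^{-k})$ rounds.*

*Proof.* Say that a pair $(X,Y)$ of distance $d$ *ticks* when $X$ shows $0$ and $Y$ shows $1$. With $J=[0,\alpha^2)$, this happens exactly when the phase of $X$ lies in $J\setminus(J+\theta_X-\theta_Y)$. As $\frac14<\alpha^2<\frac12$, this set is a half-open arc of length $\min(d,\alpha^2)\in[d/2,d]$.

If $d=0$, there are no ticks. Otherwise, Lemma D.1 shows that ticks are more than $1/(3d)$ rounds apart, and that any $\lceil12/d\rceil\le14/d$ consecutive rounds contain one.

(a) Wait for consecutive ticks $r<r'$ of the second pair. Answer "large" if the first pair ticks at least twice in $(r,r']$, and "small" otherwise. We have $1/(3d_2)<r'-r\le14/d_2$. If $d_1\le d_2/100$, the ticks of the first pair are more than $33/d_2$ apart, so at most one is counted. If $d_1\ge100d_2$, then $r'-r>33/d_1$, so at least two are counted.

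(b) Write $X$ during the $\tau>1/(3\delta)\ge4$ rounds between two consecutive ticks of the given pair. If $X$ is driven by the bit that $Y$ shows, their values end within $2\lambda^\tau$ of each other. If $X$ is driven by the bit that $Y$ showed one round earlier, its value ends within $2\lambda^\tau$ of the previous value of $Y$. In both cases Lemma D.2(c) bounds the error by $12/\tau\le36\delta$.

(c) Stamp the two new registers at two consecutive ticks of the given pair, and apply Lemma D.1(c). □

### D.2 SIMULATION OF COUNTER MACHINES

A *counter machine with parameter $\xi\in[0,1)$* has a finite program and finitely many counters, which hold nonnegative integers and start at zero. It can increment a counter, decrement a positive counter, test for zero, wait for and read the next input symbol, and write an output bit.

It can also *probe* two counters with values $c$ and $c'\ge1$. The answer must be "small" if $\|c\alpha-\xi\|\le\|c'\alpha\|/1000$, and "large" if $\|c\alpha-\xi\|\ge1000\|c'\alpha\|$. Otherwise either answer is allowed.

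**Proposition D.4.** *Every counter machine is simulated by a phase machine whose controller is independent of $\lambda$ and $\xi$. One register starts at $U(\xi)$ and all others at $U(0)$. The first $m$ instructions take $O(m^{10})$ rounds, not counting rounds spent waiting for input.*

*Proof.* Let $O$ be the register that starts at $U(\xi)$, and let $Z$ be another register. These two are never written, so $\theta_O-\theta_Z=\xi$ at all times. The remaining registers form two *banks*, together with three scratch registers. A bank has three registers for each counter, and two further pairs called *timers*.

**Step 1: Timers.** Put $M_j=2^{j+3}$. A bank has *level $j$* if the distances $\delta_1,\delta_2$ of its timers are powers of $\alpha$ with
$$\delta_1\le\frac1{400M_j},\qquad\delta_2\le\frac{\delta_1}{21600M_j}.\tag{3}$$
A bank of level $0$ is obtained by stamping the registers of each timer a suitable fixed Fibonacci number of rounds apart.

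Given a bank of level $j$, refine its first timer twice and its second timer six times. The results are written alternately to a scratch pair and to the other bank, so the old timers are preserved. The new distances satisfy
$$\alpha^4\delta_1\le\delta_1'\le\alpha^2\delta_1,\qquad\alpha^{12}\delta_2\le\delta_2'\le\alpha^6\delta_2.$$
Since $\alpha^2<1/2$, the other bank now has level $j+1$. Along this construction, $1/\delta_2=O(\alpha^{-12j})=O(2^{9j})$.

**Step 2: Counters in a bank of level $j$.** All copies use the second timer. To *delay* a register, copy it to a scratch register and copy it back with shift $-\alpha$.

A counter consists of registers $A,A',B$. It is initialized by copying $Z$ to $A$ and $B$, and $O$ to $A'$. An increment delays $A$ and $A'$, and a decrement delays $B$. After at most $M_j$ increments and decrements, each offset has accumulated an error of at most $36\delta_2(2M_j+1)\le108M_j\delta_2$. If $c$ is the intended value, then
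$$\|\theta_B-\theta_A-c\alpha\|\le\eta,\qquad\|\theta_B-\theta_{A'}-(c\alpha-\xi)\|\le\eta,\qquad\eta:=216M_j\delta_2\le\frac{\delta_1}{100}.$$
For $1\le c\le M_j$, Lemma D.1(a) and (3) give
$$\|c\alpha\|\ge133\,\delta_1\ge10^4\eta.\tag{4}$$

To test for zero, compare $(A,B)$ with the first timer. The distance of $(A,B)$ is at most $\delta_1/100$ if $c=0$, and at least $100\delta_1$ otherwise. So the test is correct.

To probe, compare the pair $(A',B)$ of the first counter with the pair $(A,B)$ of the second. Their distances differ from $\|c\alpha-\xi\|$ and $\|c'\alpha\|$ by at most $\eta\le10^{-4}\|c'\alpha\|$, by (4). Lemma D.3(a) therefore returns an allowed answer.

Each operation takes $O(2^{9j})$ rounds. Tests, probes and waiting add no error.

**Step 3: Changing levels.** Stage $j=0,1,\dots$ executes $2^j$ instructions in a bank of level $j$. Two auxiliary counters start the stage with values $2^j$ and $0$. After each instruction, the first is decremented and the second is incremented twice.

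When the first reaches zero, bring the other bank to level $j+1$ and initialize its counters. Transfer each value by decrementing the old counter and incrementing the new one until the old one is zero. The two auxiliary counters exchange roles. Since zero tests are correct, the transfer is exact, and no error passes from the old bank to the new one.

In the bank of level $j$, each counter is changed at most $2^j$ times while being filled, $2^{j+1}$ times during the stage, and $2^{j+1}$ times while being emptied. The total is below $M_j$, so Step 2 applies throughout. Stage $j$, including its final transfer, takes $O(2^{10j})$ rounds. The $m$-th instruction belongs to a stage $j\le\log m$, which proves the time bound. □

### D.3 RSNN EXPRESSION OF PHASE MACHINES

**Proposition D.5.** *Let $\beta\in(0,1)$, and choose an integer $\Lambda\ge2$ with $\lambda:=\beta^\Lambda\le\frac12$. Every phase machine is simulated, at $\Lambda$ time steps per round, by an RSNN with one hidden layer, leak $\beta$ and reset by subtraction. The number of neurons depends only on the controller and the number of registers. The initial value of a register affects only the initial potential of one neuron.*

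*Proof.* **Step 1: Cancelling the reset.** Take $\vartheta=1$, and put $\boldsymbol v(t)=\boldsymbol p(t)-\mathbf 1$ and $\boldsymbol v(0)=\boldsymbol u(0)-\mathbf 1$. Then (1) becomes
$$\boldsymbol v(t)=\beta\boldsymbol v(t-1)+\boldsymbol W\boldsymbol x(t)+\boldsymbol R'\boldsymbol s(t-1)+\boldsymbol b',\qquad\boldsymbol s(t)=H(\boldsymbol v(t)).\tag{5}$$
Here $\boldsymbol R'=\boldsymbol R-\beta\boldsymbol I$ and $\boldsymbol b'=\boldsymbol b-(1-\beta)\mathbf 1$ can be chosen arbitrarily.

**Step 2: Memoryless gates.** Call $g(t)$ a *signal* if it is an input bit at time $t$ or a spike at time $t-1$. A *relay* for $g$ is a neuron with
$$v(0)=-\tfrac12,\qquad v(t)=\beta v(t-1)+g(t)-\beta s(t-1)-\tfrac{1-\beta}2.$$
By induction, $v(t)=g(t)-\frac12$ and $s(t)=g(t)$.

Let $\boldsymbol g$ be a vector of signals, and let $\tilde{\boldsymbol s}$ be the spikes of their relays. The neuron with
$$v(0)=b,\qquad v(t)=\beta v(t-1)+\langle\boldsymbol w,\boldsymbol g(t)-\beta\tilde{\boldsymbol s}(t-1)\rangle+(1-\beta)b$$
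satisfies $v(t)=\langle\boldsymbol w,\boldsymbol g(t)\rangle+b$. We add a relay for each input channel and for each neuron introduced below. Arbitrary threshold gates on their signals are then available.

**Step 3: Clock and controller.** In the form (1), a neuron with initial potential $0$ and constant current $(1-\beta)/(1-\beta^\Lambda)$ fires exactly at the multiples of $\Lambda$. This is the clock.

Consider the finite automaton that, at time $t$, reads $\boldsymbol x(t)$ and the spikes at time $t-1$ of the clock and of one neuron per register. It places any event in the input buffer. When the clock bit is $1$, that is, at $t=r\Lambda+1$, it executes round $r$ of the controller. This automaton does not depend on $\beta$.

Following Minsky (1967), use one gate for each pair of a state and a letter. The gate fires when the automaton is in that state and reads that letter. The indicator of the current state is an affine function of the previous gate spikes, with the all-zero vector standing for the initial state. Its conjunction with the literals specifying the letter is thus a threshold function.

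Exactly one gate fires at each time $t\ge1$. Hence the drives and the output bit are linear functions of the gate spikes. The output layer, with leak $0$, reads off the output bit.

**Step 4: Registers.** Give each register neuron the bias $-(1-\beta)\gamma$ in (5). The drive $\nu$ of round $r$ is delivered at time $r\Lambda+2$ with weight $-\beta^{2-\Lambda}$. Then $z(r):=v(r\Lambda)+\gamma$ satisfies $z(r+1)=\lambda z(r)-\nu$, and the spike at time $r\Lambda$ is $H(z(r)-\gamma)$. Spikes at other times are ignored by the automaton. Finally, $v(0)=z(1)/\lambda-\gamma$ gives the required initial value. □

### D.4 PROOF OF THEOREM 3.1

**Step 1: Reading advice.** Encode an advice sequence $\xi_1\xi_2\cdots$ by $\xi=\sum_{i\ge1}\xi_i4^{-i}$. To recover its first $k$ bits, a counter machine sets $c'=f_{3k+20}$, so that
$$1000\|c'\alpha\|=1000\,\alpha^{3k+20}<4^{-k}/10.$$
It then probes $c=0,1,2,\dots$ until the answer is "small". By Lemma D.1(b), this happens for some $c\le2^{O(k)}$, and then $\|c\alpha-\xi\|<4^{-k}/10$.

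We have $\sum_{i>k}\xi_i4^{-i}\le4^{-k}/3$ and $\frac13+\frac1{10}<\frac12$. So the integer nearest to $4^kc\alpha$, reduced modulo $4^k$, has the base-$4$ digits $\xi_1,\dots,\xi_k$. This integer is found by comparing squares of integers of size $2^{O(k)}$. The whole procedure takes $2^{O(k)}$ instructions.

**Step 2: A universal counter machine.** Fix a universal Turing machine that reads a machine description from the start of its advice, and simulates that machine on the remaining advice with a constant-factor overhead in space. If $F$ has space $S$, this machine computes $F$ in space $O(S)$ for suitable advice. It cannot repeat a configuration between two input or output operations. It therefore writes its $n$-th output within $n2^{O(S(n))}=2^{O(S(n))}$ steps.

Store each half of each work tape as an integer, and store the position of the advice head in a counter (Minsky, 1967; Fischer et al., 1968). A step then consists of multiplications and divisions by constants, and one call of Step 1. Thus one fixed counter machine writes the $n$-th output within $2^{O(S(n))}$ instructions.

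**Step 3: The network.** Apply Propositions D.4 and D.5 to this counter machine. The number of neurons is an absolute constant, and $F$ enters only through the initial potential $\zeta=1-\gamma+U(\xi)/\lambda$.

Apart from waiting for input, the network spends $2^{O(S(n))}$ time steps up to its $n$-th output. Let $\Delta(n)$ be a nondecreasing bound of this form, enlarged by $2\Lambda$. By induction on $n$, all earlier symbols have been read when $a_n$ arrives, so the buffer is empty. From then on the machine does not wait before its $n$-th output. That output is therefore in place at time $t_n+\Delta(n)$, and it is held until another symbol is read. This proves part 1.

Every $F$ has space $2^n$, with its table of values as advice. This gives part 2. □

## E PROOF OF RESULTS FROM SECTION 4

Fix an RSNN. Treat its output as one more neuron, with no reset and with spike $H(y(t)-\frac12)$. Number all neurons in the order of their layers. A *state* consists of all potentials and spikes at one time.

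Inputs and spikes take finitely many values. Hence there is a finite set $\mathcal D\ni0$ such that every neuron $j$ obeys
$$s_j(t)=H\big(\beta_ju_j(t-1)+d_j'(t)\big),\qquad u_j(t)=\beta_ju_j(t-1)+d_j(t),\tag{6}$$
with $d_j(t),d_j'(t)\in\mathcal D$, except that a reset to zero sets $u_j(t)=0$. The number $d_j'(t)$ is determined by $\boldsymbol x(t)$, $\boldsymbol s(t-1)$ and the spikes of earlier layers at time $t$. The number $d_j(t)$ may also depend on $s_j(t)$.

If $\beta_j>0$, then up to and including its first reset to zero, neuron $j$ fires at time $t$ exactly when $u_j(0)$ is at least the *cut*
$$\kappa_j(t)=-\sum_{r=1}^{t-1}\beta_j^{-r}d_j(r)-\beta_j^{-t}d_j'(t).\tag{7}$$
All cuts of the first $m$ steps, for all inputs and initial states, lie in
$$K_{j,m}=\Big\{-\sum_{r=1}^m\beta_j^{-r}d_r:d_r\in\mathcal D\Big\}.$$
If $\beta_j=1$, this set has at most $(m+1)^{|\mathcal D|}$ elements. If $\beta_j=0$, we put $K_{j,m}=\emptyset$.

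### E.1 COUNTING SPIKE PATTERNS

For a leak $\beta\in(0,1)$ and $g\in\mathbb N$, put $\mathcal C=\mathcal D-\mathcal D$ and
$$E_g=\Big\{\sum_{r=0}^g\beta^{-r}c_r:c_r\in\mathcal C\Big\}.$$
Nonzero elements of $E_g$ can be extremely small, but they occupy few orders of magnitude.

**Lemma E.1 (Few scales).** *Let $e_1,\dots,e_k\in E_g$ be nonzero.*

(a) *If $|e_{i+1}|\le|e_i|/2$ for all $i$, then $k=O(g\log2g)$. Consequently, $\lfloor\log|e|\rfloor$ takes $O(g\log2g)$ values on $E_g\setminus\{0\}$.*

(b) *If $|e_{i+1}|\le\beta^{g/2}|e_i|$ for all $i$, then $k=O(\log2g)$.*

*Proof.* (a) The $2^k$ subset sums of the $e_i$ are distinct. Each is determined by how often every term $\beta^{-r}c$ occurs in it. Hence $2^k\le(k+1)^{(g+1)|\mathcal C|}$, which gives the bound. For the consequence, choose one element for every second value that is taken.

(b) Fix $q\in\mathbb N$ with $\beta^q\le\frac12$. For $g<2q$, the size of $E_g$ is bounded. Otherwise, put $R=\lfloor g/(2q)\rfloor$. The $kR$ numbers $\beta^{-qr}e_i$ with $0\le r<R$ lie in $E_{2g}$. Ordered by increasing $i$ and then by decreasing $r$, they satisfy the hypothesis of (a). Thus $kR=O(g\log2g)$. □

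A *pattern of length $m$* is a sequence $(\boldsymbol s(0),\dots,\boldsymbol s(m))$ that the network produces with zero input, starting from an arbitrary state.

**Lemma E.2 (Few patterns).** *There are $2^{O(\log^32m)}$ patterns of length $m$.*

*Proof.* We describe a pattern by $\boldsymbol s(0)$ and one short record per neuron. A decoder that knows the parameters reconstructs the spikes in order of time and, within a time step, in order of the neurons.

If $\beta_j=0$, no record is needed. For a neuron with reset to zero, record its first firing time, if any, after which its potential is known. For any other neuron with $\beta_j=1$, record the position of $u_j(0)$ relative to $K_{j,m}$. These records have $O(\log2m)$ bits.

There remains a neuron with leak $\beta\in(0,1)$ and no reset to zero. Fix a bounded half-open interval $J_0$ that contains $K_{j,m}$ in its interior. Some $x\in J_0$ compares with every cut as $u_j(0)$ does.

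The decoder maintains an interval $[a,b)\ni x$, initially $J_0$. At time $t$ it computes the cut $\kappa(t)$, and guesses that the neuron fires if and only if $(a+b)/2\ge\kappa(t)$. The record lists the times $\tau_1<\tau_2<\cdots$ at which this guess is wrong. Only at these times is the interval updated, to whichever of $[a,\kappa(t))$ and $[\kappa(t),b)$ contains $x$.

Let $J_i$ be the interval after time $\tau_i$. The cut $\kappa(\tau_i)$ is an endpoint of $J_i$. The cut $\kappa(\tau_{i+1})$ is interior to $J_i$, and $J_{i+1}$ is a shortest of the two resulting parts. Hence
$$0<|J_{i+1}|\le|\kappa(\tau_{i+1})-\kappa(\tau_i)|\le|J_i|,$$
so these differences are nonincreasing in absolute value. Put $g_i=\tau_{i+1}-\tau_i$. By (7),
$$e_i:=\beta^{\tau_i}\big(\kappa(\tau_{i+1})-\kappa(\tau_i)\big)\in E_{g_i}\setminus\{0\},\qquad|e_{i'}|\le\beta^{g_i}|e_i|\quad\text{for }i'>i.$$
For each power of two $g\le2m$, Lemma E.1(b) shows that only $O(\log2g)$ indices satisfy $g/2<g_i\le g$. There are therefore $O(\log^22m)$ wrong guesses, and each costs $O(\log2m)$ bits. □

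### E.2 PROOF OF THEOREMS 4.1 AND 4.2

We use the following result of Renegar (1992), in the space-bounded form stated by Koiran & Perifel (2009). The *sign vector* of a list of polynomials at a point records whether each of them is negative, zero or positive there.

**Theorem E.3 (Enumeration of sign vectors).** *Fix $P\in\mathbb N$. Consider $s$ integer polynomials in $P$ variables, of degree at most $d$ and with coefficients of at most $b$ bits. They have $(2sd)^{O(1)}$ sign vectors on $\mathbb R^P$. A deterministic algorithm lists these vectors using work space polynomial in $\log(2sdb)$.*

As usual for space-bounded algorithms, neither the input nor the output needs to be stored. Input bits are recomputed when requested. A given output bit is obtained by rerunning the algorithm and counting the bits it writes.

*Proof of Theorem 4.1.* Let $\omega\in\mathbb R^P$ collect all parameters, including the leaks, the initial potentials and the output threshold $\frac12$. Fix $n$, and let $G=2^h$ be the least power of two with $G\ge\Delta(n)$. The advice for length $n$ will contain $h$, the sizes of some lists, and the indices of $h+1$ sign vectors of $\omega$.

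**Step 1: Patterns are recognized by signs.** Take any sequence $\pi=(\boldsymbol s(0),\dots,\boldsymbol s(m))$, and compute the potentials with zero input as if these were the spikes. The argument of $H$ in (6) then has the form
$$A_{j,t}(\omega)\,u_j(0)+B_{j,t}(\omega).$$
Here $A_{j,t}$ is $0$ or the monomial $\beta_j^t$, and $B_{j,t}$ is an integer polynomial of degree $O(m)$ with coefficients of size $O(m)$. Given access to $\pi$, the coefficients are computable in space $O(\log2m)$.

The sequence $\pi$ is a pattern exactly when, for each $j$, the sets
$$\{u\in\mathbb R:H(A_{j,t}(\omega)u+B_{j,t}(\omega))=s_j(t)\},\qquad t\in[m],$$
have a common point. These sets are intervals, so this holds if and only if each is nonempty and every two intersect. That is decided by $\pi$ and the signs at $\omega$ of the *test polynomials*
$$A_{j,t},\qquad B_{j,t},\qquad A_{j,t}B_{j,t'}-A_{j,t'}B_{j,t}\qquad(t,t'\in[m]).$$

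**Step 2: Listing patterns by doubling.** For $0\le i\le h$, we define an ordered list $\mathcal L_i$ of all patterns of length $2^i$. We also give a procedure $\mathrm{Entry}_i$ that returns a requested bit of a requested member. By Lemma E.2, an index into $\mathcal L_i$ has $O(\log^32G)$ bits. The finite list $\mathcal L_0$ is built into the machine, and the numbers $|\mathcal L_i|$ are part of the advice.

A *candidate* for $\mathcal L_{i+1}$ is obtained by joining two members of $\mathcal L_i$, where the last spike vector of the first equals the first spike vector of the second. Every pattern of length $2^{i+1}$ is a candidate. Order the candidates by their pairs of indices.

Let $\mathcal P_i$ be the list of the test polynomials of all candidates. It has $2^{O(\log^32G)}$ members, of degree $O(G)$ and with coefficients of $O(\log2G)$ bits. Add to the advice the position of the sign vector of $\omega$ in the output of Theorem E.3 on $\mathcal P_i$. This position has $O(\log^32G)$ bits.

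The procedure $\mathrm{Entry}_{i+1}$ runs through the candidates and counts those that are patterns, until it reaches the requested index. It obtains each sign needed in Step 1 from Theorem E.3 and the advice. Bits of $\mathcal P_i$ and of the candidates are supplied by calls to $\mathrm{Entry}_i$, one at a time. Apart from these calls, the space used is polynomial in $\log2G$. The recursion has depth $h=\log G$, so $\mathrm{Entry}_h$ also runs in space polynomial in $\log2G$.

**Step 3: Inserting the events.** Present the word $a_1\cdots a_n$ at the times $t_k=1+(k-1)(G+1)$. These times are admissible in Definition 2.2. The blocks $[t_k,t_k+G]$ partition the time steps $1,\dots,n(G+1)$, and the spikes in each block form a member of $\mathcal L_h$. The run is therefore described by the word and $n$ indices.

There are $2^n|\mathcal L_h|^n=2^{O(n\log^32G)}$ such descriptions. For each, compute the potentials from the initial state of the network as if the described spikes occurred. All arguments of $H$ are then integer polynomials in $\omega$, of degree and coefficient size $O(nG)$. By induction over time and neurons, a description is the true run on its word exactly when the signs of these polynomials at $\omega$ reproduce its spikes.

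Apply Theorem E.3 to the polynomials of all descriptions together, and add the position of the sign vector of $\omega$ to the advice. It has $O(n\log^32G)$ bits and does not depend on the input word.

The machine stores its input, searches for the true description, and returns the spike of the output neuron at time $t_n+G$. This spike equals $F(a_1\cdots a_n)$. Work space and advice are polynomial in $n+\log\Delta(n)$. Concatenating the advice for $n=1,2,\dots$ in self-delimiting form costs a further factor $O(n)$, since $\Delta$ is nondecreasing. □

*Proof of Theorem 4.2.* Theorem 4.1 gives $1\Rightarrow3$, Theorem 3.1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. The case $S(n)=n$ is PSPACE/poly.

For the last claim, a fixed machine that visits at most $2^{n-1}$ advice cells can produce at most $2^{2^{n-1}}$ of the $2^{2^n}$ functions on $\{0,1\}^n$. There are countably many machines. By the Borel–Cantelli lemma, almost surely every machine computing $F$ visits more than $2^{n-1}$ advice cells on some input of length $n$, for all large $n$. Theorem 4.1 then forces $\log\Delta(n)\ge2^{\Omega(n)}$. □

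### E.3 PROOF OF THEOREM 4.3

There are exponentially many continuations of a word, so Lemma E.2 alone does not bound the number of residuals. We use the freedom to choose the length of a pause.

Put $G=\Delta(2n)+1$ and $m=nG$. Two potentials of neuron $j$ are in the same *class* if they satisfy the same inequalities $u\ge\kappa$ for $\kappa\in K_{j,m}$. Two states are *equivalent* if they have the same spikes and, for every neuron, the same class. By (6) and (7), equivalent states produce the same spikes for $m$ steps under every event input.

Choose one word of length $n$ for each residual. Present it at admissible times, and take the state at time $t_n+\Delta(n)$. Let all these states run without input. They must remain pairwise inequivalent forever. Indeed, after any pause we may present a continuation with its events $G$ steps apart, and read the corresponding value of the residual within $m$ steps.

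Let $Q=(2m)^{C_0}$, where the integer constant $C_0$ is fixed below. Suppose that $Q+1$ of the states produce the same pattern of length $k$. We derive a contradiction for a suitable $k$ that is polynomial in $m$.

**Step 1: Choosing the pause.** Consider a neuron with $0<\beta_j<1$ and two of the $Q+1$ states. At time $t\le k$, the difference of their potentials is either zero or $\beta_j^t$ times the initial difference.

Call $t$ *bad* if, for some such neuron and pair, the absolute difference is within a factor $5$ of $|e|$ for some $e\in E_m\setminus\{0\}$, where $E_m$ is formed with $\beta_j$. By Lemma E.1(a), each neuron and pair accounts for $O(m\log2m)$ bad times. Hence, for a suitable $k=O(Q^2m\log2m)$, some $t\le k$ is not bad. Fix this $t$.

**Step 2: Few classes are occupied.** Let $x_1<\dots<x_r$ be potentials of such a neuron at time $t$ that lie in distinct classes. Choose $\kappa_i\in K_{j,m}\cap(x_i,x_{i+1}]$. Then $e_i=\kappa_{i+1}-\kappa_i$ is a positive element of $E_m$. Put $\ell_i=\lfloor\log e_i\rfloor$ for $i\le r-2$. For $2\le i\le r-3$,
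$$e_i<x_{i+2}-x_i<e_{i-1}+e_i+e_{i+1}.$$
If $\ell_i\ge\max(\ell_{i-1},\ell_{i+1})$, the right side is below $5e_i$, and $t$ would be bad.

Consequently, once the sequence $(\ell_i)$ fails to decrease strictly, it increases strictly from then on. It takes each value at most twice, so $r=O(m\log2m)$ by Lemma E.1(a). The implied constant depends neither on $Q$ nor on $k$.

**Step 3: Counting.** Neurons with leak $0$ or $1$ have only polynomially many classes in total. So, for a large enough $C_0$ depending only on the network, the $Q+1$ states occupy at most $Q$ combinations of classes at time $t$. They have the same spikes, so two of them are equivalent. This is the required contradiction.

Each pattern of length $k$ therefore accounts for at most $Q$ residuals. By Lemma E.2,
$$\mu_F(n)\le\log Q+O(\log^32k)=O(\log^32m)=O\big(\log^3(2n\Delta(2n))\big).\qquad\square$$
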